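\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\thp}{\textsc{2-Hop}}
\newcommand{\hhp}{\textsc{$h$-Hop}}
\newcommand{\mhp}{\textsc{Multihop}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\dfvs}{dfvs}
\DeclareMathOperator{\pin}{in}
\DeclareMathOperator{\pout}{out}

\title{Fewer Birds, Same Mail:\\ An $8/5$-Approximation for 2-Hop Pigeon Post}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A carrier pigeon transports any amount of mail, but it flies only once, and only to its home. Bentert, Kutten, Melnyk, Milentijevi\'c, and Schmid asked how few pigeons can serve a given communication demand. For routes of at most two hops, and for routes of any length, they proved NP-hardness and gave a $2$-approximation.

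We give a deterministic polynomial-time $8/5$-approximation for the 2-hop problem on arbitrary demand graphs. The degree of the polynomial is very large. Assuming the Unique Games Conjecture (UGC), every ratio below $5/4$ is NP-hard to achieve. We also describe how the improvement fades as routes get longer. For every fixed hop limit $h\ge2$, ratio $2-1/(16h)$ is achievable in polynomial time, whereas under the UGC every ratio below $2-2/(\lfloor h/2\rfloor+1)$ is NP-hard.
\end{abstract}

\section{Introduction}

Birds have had their own Internet protocol since 1990~\cite{rfc}, but operators had to wait until 2026 for advice on how many birds to buy. Bentert et al.~\cite{pigeon} model a pigeon as a directed link of unlimited capacity that can be placed anywhere and used once. The planner knows who wants to write to whom, and must place and schedule as few pigeons as possible. Mail may change birds on the way.

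Their advice is to open a post office. Every sender dispatches a pigeon to a \emph{coordinator}, and the coordinator then dispatches a pigeon to every recipient. No letter takes more than two hops, and the flock is at most twice as large as necessary.\footnote{Theorem~3 of~\cite{pigeon} also subtracts the maximum degree of each component from the number of pigeons. This refinement does not hold in general: for the complete demand graph it promises at most $n+1$ pigeons, while $2n-2$ are needed by Theorem~\ref{thm:known}(a). We therefore compare with the factor~$2$, which is asymptotically tight for the coordinator on directed cycles~\cite{pigeon}.} The factor two is lost because a well-placed pigeon can hold two jobs: it takes the outgoing mail of one node and delivers the incoming mail of another. A second job, however, depends on the right connecting flights, in the right order. We show that with two hops, enough of these double jobs can be found in polynomial time.

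\paragraph{Our Contributions}
Our main result is a deterministic $8/5$-approximation for the 2-hop problem (Theorem~\ref{thm:main}). To our knowledge, no constant ratio below $2$ was known. The algorithm packs small partial schedules with a linear program, executes them one after another, and leaves the remaining mail to a coordinator. It runs in polynomial time, but the exponent makes it a purely theoretical result.

We then strengthen the NP-hardness result of~\cite{pigeon} to hardness of approximation: under the UGC~\cite{khot}, every ratio below $5/4$ is NP-hard (Theorem~\ref{thm:hard}). Finally, we consider longer routes (Theorem~\ref{thm:hops}). Assuming the UGC and $\mathrm{P}\ne\mathrm{NP}$, the best ratio for $h$ hops is $2-\Theta(1/h)$, and without a hop limit the factor $2$ is optimal. A proof of the UGC was announced in a recent preprint~\cite{ugc}; we keep the assumption explicit wherever it is used. Table~\ref{tab} gives an overview.

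\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Model & Ratio from \cite{pigeon} & New ratio & NP-hard below (under the UGC)\\ \hline
\thp & $2$ & $8/5$ & $5/4$\\
\hhp, fixed $h\ge 2$ & $2$ & $2-1/(16h)$ & $2-2/(\lfloor h/2\rfloor+1)$\\
\mhp & $2$ & -- & $2$\\ \hline
\end{tabular}
\caption{Upper and lower bounds on the approximation ratio.}
\label{tab}
\end{table}

\paragraph{Further Related Work}
Bellitto et al.~\cite{bellitto} studied the problem without a hop limit in the language of temporal graphs, and expressed its optimum through directed feedback vertex sets. The equivalence of the two models is noted in~\cite{undirected}, which treats the undirected version. The last row of Table~\ref{tab} follows readily from this formula and a theorem of Svensson~\cite{svensson}. The schedules in our reductions follow the feedback-set construction of~\cite{bellitto}, and our 2-hop gadget is modeled on the ``arms'' of~\cite{pigeon}.

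Our rounding borrows from network design. Sampling components of bounded size from a linear program goes back to the Steiner tree algorithm of Byrka et al.~\cite{byrka}, and our Lemma~\ref{lem:decomp} plays the role that the Borchers--Du theorem~\cite{bd} plays there. We drop a link once its two witnesses have been served by others, an accounting idea used by Traub and Zenklusen for tree augmentation~\cite{tz}. The additional difficulty here is that an optimal schedule need not resemble a tree. Cutting it into small pieces can have a linear cost, which must be paid out of the approximation ratio.

\section{Model}

We use the model of~\cite{pigeon}. The input is a loopless directed \emph{demand graph} $G=(V,E)$ with $n$ nodes. A \emph{pigeon} $x\to y$ flies from node $x$ to its home $y\ne x$; these two nodes are its \emph{ends}. A \emph{schedule} is a sequence of pigeons, listed in the order of flight. Parallel pigeons are allowed, and simultaneous flights may be ordered arbitrarily.

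A \emph{route} for a demand $(s,t)\in E$ is a subsequence of the schedule that forms a directed path from $s$ to $t$. Its intermediate nodes are \emph{relays}. In the \hhp{} problem, a demand is \emph{served} if it has a route of at most $h$ pigeons. In \mhp{}, any route will do. We write $\OPT$ for the minimum length of a schedule that serves all demands. Adding pigeons to a schedule never destroys a route.

We give each node $v$ two \emph{ports}, $v^+$ for outgoing and $v^-$ for incoming mail. The ports of a demand $(s,t)$ are $s^+$ and $t^-$. The ports of a pigeon $x\to y$ are $x^+$ and $y^-$. In a given schedule, the \emph{degree} $d(p)$ is the number of pigeons with port $p$.

The \emph{coordinator step} on a set $Y$ of ports fixes a node $K$. It first schedules $v\to K$ for all $v^+\in Y$ with $v\neq K$, and then $K\to v$ for all $v^-\in Y$ with $v\ne K$. It uses at most $|Y|$ pigeons and serves, within two hops, every demand with both ports in $Y$.

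\section{Theoretical Results}

Our lower bounds rely on two known results. Let $\dfvs(Q)$ be the minimum number of nodes whose deletion makes a digraph $Q$ acyclic.

\begin{theorem}[Known results]\label{thm:known}
\leavevmode
\begin{enumerate}
\item[(a)] \textup{\cite[Theorem 9]{bellitto}} If $G$ is weakly connected, the optimum of \mhp{} is $n-1+\dfvs(G)$.
\item[(b)] \textup{\cite[Theorem 1.1]{svensson}} Assume the UGC. For every $\delta>0$, it is NP-hard to distinguish $N$-node digraphs $Q$ with $\dfvs(Q)\le\delta N$ from those with $\dfvs(Q)\ge(1-\delta)N$.
\end{enumerate}
\end{theorem}

In (b) we may take $Q$ to be loopless. Indeed, more than $\delta N$ nodes with loops rule out the first case, and otherwise deleting them at most doubles $\delta$, for $\delta\le1/2$.

\subsection{\thp{} Solution}

With two hops, a pigeon $x\to y$ can only carry mail written at $x$ and mail addressed to $y$. Accordingly, we say that it has two \emph{legs}: a leg of port $x^+$ \emph{located at} $y$, and a leg of port $y^-$ \emph{located at} $x$. A route $s\to r\to t$ uses a leg of $s^+$ and a leg of $t^-$, both located at the relay $r$. Once all demands of a port are served, its legs are no longer needed.

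\paragraph{Plans}
A \emph{plan} $\Pi=(U,A,X)$ consists of a node set $U$, a schedule $A$ in which every pigeon has an end in $U$, and a set $X$ of ports. We require the following for every demand $(s,t)$.
\begin{itemize}
\item If $s^+\in X$, then $A$ contains a pigeon $s\to r$ with $r\in U$, such that $r=t$ or a pigeon $r\to t$ comes later in $A$.
\item If $t^-\in X$, then $A$ contains a pigeon $r\to t$ with $r\in U$, such that $r=s$ or a pigeon $s\to r$ comes earlier in $A$.
\end{itemize}
The \emph{size} of $\Pi$ is $|U|+|A|+|X|$. The \emph{legs of $\Pi$} are those legs of pigeons in $A$ that are located in $U$. Let $X_0$, $X_1$, and $X_2$ consist of the ports in $X$ with zero, one, and at least two legs in $\Pi$, respectively.

A leg of $\Pi$ is \emph{simple} if its port is in $X_1$, and \emph{costly} otherwise. Let $c$ be the number of costly legs. A node of $U$ is \emph{safe} if all legs located at it are simple. A pigeon of $A$ is \emph{inner} if both its ends are in $U$, and \emph{safe} if both its ends are safe. For an inner pigeon $a$, let $W(a)$ be the set of ports of its simple legs. A safe pigeon has $|W(a)|=2$.

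We fix the constants
\[
\lambda=0.399,\qquad \mu=0.329\le1-e^{-\lambda},\qquad \nu=0.2748\le\frac{1-e^{-2\lambda}}{2},\qquad \Delta=10^5 .
\]
The inequalities follow from $e^{-\lambda}<0.671$. The \emph{bonus} of an inner pigeon and the \emph{value} of a plan are
\[
b(a)=\begin{cases}
\lambda&\text{if }|W(a)|=0,\\
\mu&\text{if }|W(a)|=1,\\
\nu&\text{if }|W(a)|=2\text{ and $a$ is not safe},\\
1/2&\text{if $a$ is safe},
\end{cases}
\qquad
\val(\Pi)=|X_0|+\mu|X_2|-\lambda c+\sum_{a\text{ inner}}b(a).
\]
The value estimates how many pigeons the plan saves, given that other plans compete for its ports. Let $\mathcal P$ be the set of plans with $X\ne\emptyset$ and size at most $3\Delta^3$. It can be enumerated in polynomial time. Let $\LP$ be the optimum of
\begin{equation}\label{eq:lp}
\max\sum_{\Pi\in\mathcal P}\val(\Pi)\,y_\Pi
\qquad\text{subject to}\qquad
\sum_{\Pi:\,p\in X(\Pi)}y_\Pi\le1\ \text{ for each port }p,\qquad y\ge0.
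\end{equation}
Every feasible $y$ satisfies $\sum_\Pi y_\Pi\le\sum_\Pi y_\Pi|X(\Pi)|\le2n$.

Algorithm~\ref{alg} rounds this program in two phases. In the early rounds, most ports still need service, and costly legs are worth their price. In the late rounds, only the safe nodes of a plan are used.

\begin{algorithm}[h]
\caption{\thp{} Plan Algorithm}\label{alg}
\begin{algorithmic}[1]
\State compute an optimal solution $y$ of \eqref{eq:lp}
\State $M\gets1000n$, \ $R\gets M\lceil\ln(20n)\rceil$, \ $Y\gets$ all $2n$ ports \Comment{ports in $Y$ are \emph{open}}
\For{$j=0,\dots,R-1$}
\State select plan $\Pi=(U,A,X)$ with probability $y_\Pi/M$; if none is selected, skip the round
\State if $j<\lambda M$, set $U'\gets U$; otherwise set $U'\gets$ the safe nodes of $U$
\State append, in the order of $A$, each pigeon of $A$ that has a leg located in $U'$ with an open port
\State remove from $Y$ each port of $X$ all of whose legs in $\Pi$ are located in $U'$
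\EndFor
\State append the coordinator step on $Y$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
There is a deterministic polynomial-time algorithm that, for every demand graph, computes a \thp{} solution with at most $\frac85\OPT$ pigeons.
\end{theorem}

The proof consists of three lemmas. They show that the output is feasible, that it saves about $\LP$ pigeons relative to $2n$, and that $\LP$ is large.

\begin{lemma}\label{lem:feasible}
For every sequence of selections, Algorithm~\ref{alg} serves all demands within two hops.
\end{lemma}

\begin{proof}
We show that after each round, every demand with a port outside $Y$ is served. Suppose that a round closes $s^+$, and let $(s,t)$ be a demand. If $t^-$ was closed in an earlier round, the demand is already served. Otherwise, take the pigeon $s\to r$ from the definition of a plan. It has a leg of $s^+$ located at $r$, so $r\in U'$ and the pigeon is appended. If $r\ne t$, the later pigeon $r\to t$ has a leg of the open port $t^-$ located at $r$, so it is appended as well. Closing a port $t^-$ is symmetric. The coordinator step serves the demands whose ports both stay open.
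\end{proof}

\begin{lemma}\label{lem:round}
The selections in Algorithm~\ref{alg} can be made deterministically, in polynomial time, so that at most $2n-\LP+1/10$ pigeons are used.
\end{lemma}

\begin{proof}
The \emph{gain} of a round is the number of ports it closes minus the number of pigeons it appends. The output has length at most $2n$ minus the total gain. For a plan $\Pi$ and a set $Z$ of ports, define
\[
g_j(\Pi,Z)=\begin{cases}
|X_0\cap Z|+|X_2\cap Z|-c+|\{a\text{ inner}:W(a)\subseteq Z\}|&\text{if }j<\lambda M,\\
|X_0\cap Z|+|\{a\text{ safe}:W(a)\subseteq Z\}|&\text{if }j\ge\lambda M.
\end{cases}
\]
We claim that if round $j$ starts with open set $Y$ and selects $\Pi$, its gain is at least $g_j(\Pi,Y)$.

In an early round, mark all costly legs and all simple legs with an open port. There are $c+|X_1\cap Y|$ marked legs, and every appended pigeon has one. A pigeon has two marked legs exactly if it is inner and $W(a)\subseteq Y$. The round therefore appends at most
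\[
c+|X_1\cap Y|-|\{a\text{ inner}:W(a)\subseteq Y\}|
\]
pigeons, and it closes $|X\cap Y|$ ports. In a late round, mark the legs that are located at safe nodes and have an open port. The round closes $X_0\cap Y$ and one further port per marked leg. It appends exactly the pigeons with a marked leg, and a pigeon has two exactly if it is safe and $W(a)\subseteq Y$. This proves the claim.

Let $\Pi_j$ be the plan selected in round $j$, and let $Z_j$ be the set of ports that lie in no $X(\Pi_i)$ with $i<j$. These ports are open at the start of round $j$, and $g_j(\Pi,Z)$ is nondecreasing in $Z$. Hence the total gain is at least
\[
\Gamma=\sum_j g_j(\Pi_j,Z_j),
\]
where skipped rounds contribute zero.

First let the selections be independent and random, so that $\Pi_j$ is independent of $Z_j$. A set $W$ of $k\in\{1,2\}$ ports is met by the selected plan with probability at most $k/M$ in each round. For every $J\le R$, this gives
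\[
\frac1M\sum_{j<J}\Pr[W\subseteq Z_j]\ \ge\ \frac1M\sum_{j<J}\Bigl(1-\frac kM\Bigr)^j\ \ge\ \frac{1-e^{-kJ/M}}{k}.
\]
For the integer $J=\lambda M$, the right side is at least $\mu$ if $k=1$ and at least $\nu$ if $k=2$. For $J=R$, it is at least $1/k-1/(20n)$. The terms of $g_j$ that do not depend on $Z$ occur only in the early rounds and receive the factor $\lambda$ exactly. The terms that occur in all $R$ rounds belong to ports in $X_0$ and to safe pigeons, and there are at most $|X|$ of them. Comparing with the definition of $\val$ term by term, we obtain
\[
\mathbb E[\Gamma]\ \ge\ \sum_\Pi y_\Pi\Bigl(\val(\Pi)-\frac{|X(\Pi)|}{20n}\Bigr)\ \ge\ \LP-\frac1{10}.
\]

To derandomize, let $y(W)$ be the total weight of the plans whose port set meets $W$. Given the selections before round $i$, the probability of $W\subseteq Z_j$ for $j\ge i$ is $(1-y(W)/M)^{j-i}$ if $W\subseteq Z_i$, and zero otherwise. Conditional expectations of $\Gamma$ can thus be computed exactly in polynomial time. In each round we take the option, a plan or a skip, that maximizes this conditional expectation. The result has $\Gamma\ge\LP-1/10$.
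\end{proof}

\begin{lemma}\label{lem:decomp}
If some \thp{} solution has $m$ pigeons, then $2n-\LP\le\frac85m$.
\end{lemma}

\begin{proof}
Let $H$ be such a solution; all degrees refer to $H$. We cut $H$ into plans with disjoint port sets.

A node is \emph{big} if it is an end of more than $\Delta$ pigeons, and \emph{small} otherwise. A port of degree zero is \emph{idle}; it has no demands. Any other port is \emph{big} if its node is big, \emph{light} if its node is small and its degree is one, and \emph{heavy} if its node is small and its degree is at least two. There are at most $4m/\Delta$ big ports.

\emph{Step 1: From kept pigeons to plans.}
Let $F$ be a set of pigeons of $H$, each with two small ends, such that every weak component of $(V,F)$ has at most $\Delta^2$ nodes. We choose $F$ later. For each component, with node set $U$, let $A$ consist of all pigeons of $H$ with an end in $U$, in their original order. Let $X$ consist of the light and heavy ports all of whose legs in $H$ are located in $U$. Since $H$ is feasible, $(U,A,X)$ is a plan. For each idle port $p$ we also take the plan with $U$ and $A$ empty and $X=\{p\}$, which has value $1$. The port sets of all these plans are disjoint. Let $T$ be the sum of their values.

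We have $\LP\ge T$, because those of our plans that are not in $\mathcal P$ have value at most zero. Indeed, if $X=\emptyset$, then every inner pigeon has bonus $\lambda$ and two costly legs. If the size exceeds $3\Delta^3$, then $U$ is a single big node, no pigeon is inner, and the value is $\mu|X_2|-\lambda c\le0$.

Every leg of $H$ belongs to exactly one plan, and it is simple exactly if its port is light. Whether a node is safe therefore does not depend on $F$. Neither does the bonus $b(a)$ that a pigeon $a$ earns if it is inner. Every pigeon of $F$ is inner, and a heavy port lies in some set $X_2$ if all its pigeons are in $F$. Define
\[
\sigma(p)=\begin{cases}
1&\text{if $p$ is light},\\
\lambda+\mu+(1-\mu)/d(p)&\text{if $p$ is heavy},\\
\lambda&\text{if $p$ is big}.
\end{cases}
\]
For a pigeon $a=x\to y$, put
\[
\sigma(a)=\sigma(x^+)+\sigma(y^-),\qquad \omega(a)=b(a)+\mu\cdot(\text{number of heavy ports of }a).
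\]
Before bonuses are subtracted, an idle port contributes $0$ to $2n-T$, a light port contributes $1$, and a big port contributes $1+\lambda d(p)$. A heavy port contributes at most $1+\lambda d(p)-\mu$, plus $\mu$ for each of its pigeons outside $F$. Hence
\begin{equation}\label{eq:count}
2n-\LP\ \le\ \frac{4m}{\Delta}+\sum_{a\in H}\sigma(a)-\sum_{a\in F}\omega(a).
\end{equation}

\emph{Step 2: A fractional matching.}
To obtain $F$, we will let each small node keep one incident pigeon. We first do this fractionally. For each pigeon $a=x\to y$ with two small ends, start with
\[
\varphi(x,a)=\frac1{2d(x^+)},\qquad \varphi(y,a)=\frac1{2d(y^-)}.
\]
For pigeons with a big end, both values are zero.

Call a pigeon \emph{tight} if both its ports are light. An unsafe node is an end of at most one tight pigeon: two tight pigeons would be its only entering and its only leaving pigeon, and it would be safe. For each tight pigeon $a$ and each unsafe end $v$ of $a$, choose a pigeon $a'$ with a costly leg located at $v$. We call $a'$ the \emph{sponsor at $v$}. It is not tight, since its port at the other end is heavy or big. If both ends of $a'$ are small, we \emph{transfer} $1/4$ from $\varphi(v,a)$ to $\varphi(v,a')$.

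Let $\varphi(a)$ be the sum of the two values of $a$ after all transfers. All values are nonnegative, and those at any node sum to at most $1$. Also $\varphi(a)\le1$: each end initially supplies at most $1/2$, and a transfer to $a$ at one end occurs only if the other end initially supplies at most $1/4$. Thus $\varphi$ is a fractional matching in the bipartite incidence graph of nodes and pigeons.

\emph{Step 3: Discharging.}
Give each pigeon the charge $\sigma(a)-\omega(a)\varphi(a)$. Put $\rho=1.5997$ and $\alpha=2-\nu-\rho=0.1255$. For each sponsorship, move charge from the tight pigeon to its sponsor. The amount is $\alpha+\nu/4=0.1942$ if a transfer was made, and $\alpha$ otherwise. We check that every pigeon ends with charge at most $\rho$.
\begin{enumerate}
\item \emph{Tight and safe.} The charge is $2-1/2=1.5$.
\item \emph{Tight and not safe.} If the pigeon made $k\in\{0,1,2\}$ transfers, its initial charge is $2-\nu+k\nu/4$. It has at least one sponsor, so it passes on at least $\alpha+k\nu/4$ and retains at most $\rho$.
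\item \emph{One light port and one heavy port of degree $d$.} Here $\omega=2\mu$. Without a sponsorship, the charge is
\[
1+\lambda+\mu+\frac{1-\mu}{d}-2\mu\Bigl(\frac12+\frac1{2d}\Bigr)=1+\lambda+\frac{1-2\mu}{d}\le1.57 .
\]
The pigeon has one costly leg and so sponsors at most once. If it does, its final charge is at most $1.57-\mu/2+0.1942=\rho$.
\item \emph{Two heavy ports of degrees $d$ and $d'$.} Here $\omega=\lambda+2\mu=1.057$. Put $z=\frac1{2d}+\frac1{2d'}\le\frac12$. Without sponsorships, the charge is
\[
2\lambda+2\mu+2(1-\mu)z-\omega z=1.456+0.285z\le1.5985 .
\]
Each sponsorship changes it by $0.1942-\omega/4<0$.
\item \emph{A big port.} The initial charge is at most $\lambda+\max\{1,\ \lambda+\mu+(1-\mu)/2\}=1.4625$. A big node is not an end of a tight pigeon, so our pigeon sponsors at most once, and without a transfer. Its final charge is at most $1.4625+\alpha=1.588$.
\end{enumerate}
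The total charge is therefore at most $\rho m$. The bipartite matching polytope is integral, so some matching of pigeons to incident small nodes has $\omega$-weight at least $\sum_a\omega(a)\varphi(a)$ and uses only pigeons with two small ends. Its set $F_0$ of matched pigeons satisfies
\[
\sum_{a\in H}\sigma(a)-\sum_{a\in F_0}\omega(a)\le\rho m.
\]

\emph{Step 4: Small components.}
View $(V,F_0)$ as an undirected multigraph. It has maximum degree at most $\Delta$, and no component has more edges than nodes. In a component with $k>\Delta^2$ nodes, delete at most one edge to obtain a tree, and root the tree. While more than $\Delta^2$ nodes remain, detach an inclusion-minimal rooted subtree with at least $\Delta$ nodes. Such a subtree has at most $1+\Delta(\Delta-1)\le\Delta^2$ nodes. This deletes at most $1+k/\Delta\le2k/\Delta$ edges from the component.

At most $2m$ nodes are ends of pigeons, so at most $4m/\Delta$ edges are deleted in total, each of weight at most $1.057$. Let $F$ consist of the remaining ones. By \eqref{eq:count},
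\[
2n-\LP\le\Bigl(\rho+\frac{4+4\cdot1.057}{\Delta}\Bigr)m\le\frac85m.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemmas~\ref{lem:feasible}, \ref{lem:round}, and~\ref{lem:decomp} give a feasible schedule of length at most $\frac85\OPT+\frac1{10}$. The length is an integer and $\frac85\OPT$ is a multiple of $\frac15$, so the term $\frac1{10}$ can be dropped.
\end{proof}

We turn to the limits of approximation. The next lemma encodes feedback vertex sets in the order of the flights.

\begin{lemma}\label{lem:reduction}
Fix an integer $B\ge3$ and let $L=B^3$. Let $Q$ be a loopless digraph with $N$ nodes, each of which has an in-neighbor and an out-neighbor, and let $f=\dfvs(Q)$. One can construct in polynomial time a \thp{} instance with
\[
L(4N+f)-53LN/B\ \le\ \OPT\ \le\ L(4N+f).
\]
\end{lemma}

\begin{proof}
Create a node $K$ and, for each node of $Q$, a class of $L$ \emph{gadgets}. A gadget $g$ has three nodes $u_g,v_g,w_g$ and the demands
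\[
(K,v_g),\quad(u_g,v_g),\quad(u_g,w_g),\quad(v_g,w_g),\quad(v_g,K).
\]
For each arc $(i,j)$ of $Q$, add the demand $(w_g,u_{g'})$ for all $g$ in class $i$ and all $g'$ in class $j$.

\emph{Upper bound.} Take a minimum feedback vertex set $\Phi$. First schedule $u_g\to v_g\to w_g\to K$ for each gadget in a class of $\Phi$. Then go through the other classes in a topological order of $Q-\Phi$, and schedule $K\to u_g\to v_g\to w_g\to K$ for each of their gadgets. Finally, schedule $K\to u_g$ and $K\to v_g$ for each gadget in a class of $\Phi$. This serves all demands with $L(4N+f)$ pigeons.

\emph{Lower bound.} Fix an optimal schedule and a route for each demand. A gadget is \emph{regular} if each of its nodes is an end of at most $B$ pigeons. Since $\OPT\le5LN$, the number $r$ of regular gadgets is at least $LN(1-10/B)$. The node $K$ and the nodes of the other gadgets form the \emph{outside}. From now on, all gadgets are regular, and the terms $u$-node, $v$-node, and $w$-node refer to regular gadgets only.

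Routes from $w_g$ with no outside relay reach at most $B+B^2\le2B^2$ nodes. As $w_g$ has at least $L>2B^2$ destinations, some pigeon flies from $w_g$ to the outside. Choose one and call it $\pout(w_g)$. Symmetrically, choose a pigeon $\pin(u_g)$ from the outside to $u_g$. Let $\pin(v_g)$ be a pigeon from the outside to $v_g$ if there is one, and otherwise the last pigeon of the route for $(K,v_g)$. Let $\pout(v_g)$ be a pigeon from $v_g$ to the outside if there is one, and otherwise the first pigeon of the route for $(v_g,K)$.

We call the chosen pigeons \emph{basic}. Two choices can coincide only as $\pout(v_g)=\pin(v_{g'})$, in which case we call $g$ \emph{coupled}. If $k$ gadgets are coupled, there are $4r-k$ basic pigeons. A non-basic pigeon is \emph{owned} by the gadget $g$ in the first of the following descriptions that applies to it, if any: it enters $w_g$; it leaves $u_g$; it enters $v_g$; it flies between $g$ and the outside.

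Call $g$ \emph{good} if exactly one pigeon flies from the outside to $u_g$, exactly one flies from $w_g$ to the outside, and these are $K\to u_g$ and, later, $w_g\to K$. We prove two claims.

\emph{A gadget $g$ that is not good owns a pigeon.} Consider the route for $(u_g,w_g)$. If its last pigeon is non-basic, then $g$ owns it. Otherwise, the last pigeon is $\pout(v_{g'})$ for some $g'$, and the first is $u_g\to v_{g'}$. If the first pigeon is non-basic, then $g$ owns it. Otherwise it is $\pin(v_{g'})$. In that case, some pigeon $K\to u_g$ precedes the route and some pigeon $w_g\to K$ follows it. Since $g$ is not good, there are two pigeons from the outside to $u_g$, or two from $w_g$ to the outside. One of the two is non-basic and owned by $g$.

\emph{A coupled gadget $g$ owns a pigeon that was not counted in the first claim.} No pigeon flies from $v_g$ to the outside. Some pigeon flies from $K$ to $v_g$, so $\pin(v_g)$ comes from the outside. It is the only basic pigeon entering $v_g$, because a pigeon $\pout(v_{g'})$ entering $v_g$ would be followed by $v_g\to K$. Now consider the route for $(u_g,v_g)$. If it is direct, or if its relay is a $u$-node or lies outside, then its first pigeon is non-basic and owned by $g$. If its relay is a $v$-node or a $w$-node, then its last pigeon is non-basic and owned by $g$. The pigeon found thus enters $v_g$, or flies from $u_g$ to a $u$-node or to the outside. The pigeon of the first claim does neither: if it was $u_g\to v_{g'}$, then $\pout(v_{g'})$ enters a $w$-node, so $g'\ne g$.

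With $\gamma$ good gadgets, the two claims give
\[
\OPT\ge(4r-k)+(r-\gamma)+k=5r-\gamma.
\]

It remains to bound $\gamma$. For a good gadget $g$, let $\tau_g$ be the position of $K\to u_g$ in the schedule. Put $q=2B^2+1$. Call a class $i$ \emph{rich} if it has at least $q$ good gadgets, and let $\tau(i)$ be the $q$th smallest of their values $\tau_g$. Let $(i,j)$ be an arc between rich classes, and take $g$ in class $i$ with $\tau_g=\tau(i)$. Among the $q$ earliest good gadgets of class $j$, there is a $g'$ for which the route for $(w_g,u_{g'})$ has an outside relay. This route must consist of the unique pigeons $w_g\to K$ and $K\to u_{g'}$. Hence $\tau(i)<\tau_{g'}\le\tau(j)$.

The rich classes therefore induce an acyclic subgraph of $Q$, and $\gamma\le(N-f)L+Nq$. Since $q\le3L/B$, we conclude that
\[
\OPT\ge5LN(1-10/B)-(N-f)L-3LN/B=L(4N+f)-53LN/B.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:hard}
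Assume the UGC. For every $\varepsilon>0$, it is NP-hard to approximate \thp{} within a factor of $5/4-\varepsilon$.
\end{theorem}

\begin{proof}
Take $Q$ from Theorem~\ref{thm:known}(b) and add one node with arcs to and from all others. This raises $N$ and $\dfvs(Q)$ by at most one, which for large $N$ is absorbed into $\delta$. By Lemma~\ref{lem:reduction}, it is NP-hard to distinguish $\OPT\le(4+\delta)LN$ from $\OPT\ge(5-\delta-53/B)LN$. Choose $\delta$ small and $B$ large.
\end{proof}

\subsection{\mhp{} Solution}

We approach \mhp{} by letting the hop limit grow. Each fixed limit allows a ratio below $2$, but under the UGC the margin tends to zero.

\begin{theorem}\label{thm:hops}
Let $h\ge2$ be fixed.
\begin{enumerate}
\item[(a)] \hhp{} has a deterministic polynomial-time $\bigl(2-\frac1{16h}\bigr)$-approximation.
\item[(b)] Assume the UGC. For every $\varepsilon>0$, it is NP-hard to approximate \hhp{} within $2-\frac{2}{\lfloor h/2\rfloor+1}-\varepsilon$ (a nontrivial bound for $h\ge4$), and \mhp{} within $2-\varepsilon$.
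\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $\ell=16h$. Let $P$ be the number of ports that have a demand, and declare these ports open. As long as some schedule $A$ with $1\le|A|\le\ell$ serves all demands of at least $\frac54|A|$ open ports, append $A$ and close those ports. Finish with the coordinator step on the open ports. This takes polynomial time and serves all demands. If the loop closes $k$ ports, at most $P-k/5$ pigeons are used.

Let $H$ be an optimal schedule with $m$ pigeons, and put $e=2m-P$. If $e\ge m/(16h)$, we are done, so assume $e<m/(16h)$. Every port with a demand has positive degree, and the degrees sum to $2m$. Hence
\[
\sum_{p:\,d(p)\ge1}(d(p)-1)\le e.
\]
Mark each node that has a port of degree at least two. A marked node with $i$ incident pigeons contributes at least $\max\{1,i-2\}\ge i/3$ to this sum. So at most $3e$ pigeon ends lie at marked nodes.

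Splitting each marked node into one copy per incident pigeon breaks $H$ into directed paths and cycles, which we call \emph{segments}. A segment with $i>\ell$ pigeons can be split into segments of at most $\ell$ pigeons by marking at most $\lceil i/\ell\rceil\le2i/\ell$ more nodes. After doing so, at most $3e+4m/\ell$ pigeon ends lie at marked nodes.

Call a port with a demand \emph{local} if one segment serves all its demands. If $s^+$ is not local, then $s$ is marked, or $s$ lies at most $h-1$ pigeons before the marked last node of its segment. The symmetric statement holds for ports $t^-$. Each pigeon end at a marked node thus accounts for at most $h$ non-local ports. The number of local ports is at least
\[
2m-e-h\Bigl(3e+\frac{4m}\ell\Bigr)\ge\Bigl(2-\frac1{32}-\frac3{16}-\frac14\Bigr)m=\frac{49}{32}m.
\]
When the loop stops, no segment qualifies as $A$, so at most $\frac54m$ local ports are open. Therefore $k\ge\frac9{32}m$. At most $2m-\frac9{160}m\le\bigl(2-\frac1{16h}\bigr)m$ pigeons are used.

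(b) Let $L=\lfloor h/2\rfloor$. Take $Q$ from Theorem~\ref{thm:known}(b), with $N$ nodes and $f=\dfvs(Q)$. Replace each node $i$ by copies $i_1,\dots,i_L$, and each arc $(i,j)$ by demands from all copies of $i$ to all copies of $j$. Add a node $K$ with a demand to every other node. Any feedback vertex set of this demand graph contains all copies of some feedback vertex set of $Q$. By Theorem~\ref{thm:known}(a), at least $L(N+f)$ pigeons are needed, even without a hop limit.

Conversely, let $\Phi$ be a minimum feedback vertex set of $Q$. First send a pigeon to $K$ from every copy of a node in $\Phi$. Then schedule $K\to i_1\to\dots\to i_L\to K$ for the nodes $i$ of $Q-\Phi$ in topological order. Finally, send a pigeon from $K$ to every copy of a node in $\Phi$. Every demand has a route of at most $2L\le h$ hops, and $(L+1)N+(L-1)f$ pigeons are used.

For both \hhp{} and \mhp{}, it is therefore NP-hard to distinguish $\OPT\le(L+1+\delta L)N$ from $\OPT\ge(2-\delta)LN$. As $\delta\to0$, the ratio tends to $2-2/(L+1)$. For \mhp{}, the constant $L$ can be arbitrarily large.
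\end{proof}

\section{Future Work}

The best ratio for \thp{} remains open: assuming the UGC and $\mathrm{P}\ne\mathrm{NP}$, it lies between $5/4$ and $8/5$. Our rounding credits a tight pigeon with at most half of its saving, so going below $3/2$ would require a different analysis. A second question is whether a ratio close to $8/5$ can be achieved in practical time, since no pigeon will live to see program~\eqref{eq:lp} solved. Finally, our plans let one bird carry the mail of many correspondents. It would be interesting to know which of the savings survive in the bounded-capacity setting proposed in~\cite{pigeon}.

\begin{thebibliography}{10}
\bibitem{bellitto} T.~Bellitto, J.~Bouton Popper, J.~Cauvi, B.~Escoffier, and R.~Maistre-Matus. Designing sparse temporal graphs satisfying connectivity requirements. arXiv:2604.27227, 2026.
\bibitem{undirected} T.~Bellitto, J.~Cauvi, B.~Escoffier, N.~Morawietz, and M.~Raskin. Satisfying reachability requests via undirected temporal graphs. arXiv:2612.32666, 2026.
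\bibitem{pigeon} M.~Bentert, S.~Kutten, D.~Melnyk, T.~Milentijevi\'c, and S.~Schmid. The carrier pigeon Internet protocol: An algorithmic (and lighthearted) perspective. arXiv:2605.09432, 2026.
\bibitem{bd} A.~Borchers and D.-Z.~Du. The $k$-Steiner ratio in graphs. \emph{SIAM Journal on Computing} 26(3), 1997.
\bibitem{byrka} J.~Byrka, F.~Grandoni, T.~Rothvo\ss, and L.~Sanit\`a. Steiner tree approximation via iterative randomized rounding. \emph{Journal of the ACM} 60(1), 2013.
\bibitem{khot} S.~Khot. On the power of unique 2-prover 1-round games. In \emph{STOC}, 2002.
\bibitem{ugc} OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.
\bibitem{svensson} O.~Svensson. Hardness of vertex deletion and project scheduling. \emph{Theory of Computing} 9, 2013. arXiv:1206.3408.
\bibitem{tz} V.~Traub and R.~Zenklusen. Local search for weighted tree augmentation and Steiner tree. In \emph{SODA}, 2022. arXiv:2107.07403.
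\bibitem{rfc} D.~Waitzman. A standard for the transmission of IP datagrams on avian carriers. RFC 1149, 1990.
\end{thebibliography}

\end{document}
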